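# Personalized Robo-Advising at High Trading Frequency: Uniform Bounds and the Continuous-Time Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capponi, Ólafsson and Zariphopoulou derived, for a fixed number of trading dates, the equilibrium strategy of a robo-advisor with a mean-variance criterion on returns and a stochastic risk aversion. We control this strategy uniformly in the trading frequency and identify its limit. We assume that the interest rate, the market price of risk and the client's risk tolerance are bounded, and that they depend continuously, in a conditional sense, on the path of market returns. They may depend arbitrarily on non-traded information. No Markov property or short horizon is required. For small time steps and return innovations with bounded fourth moments, the equilibrium obeys bounds that do not depend on the step. With continuous trading there is exactly one equilibrium among admissible wealth-independent allocations. For Gaussian innovations and converging coefficients, the discrete strategies converge to it in $L^2$. The results cover the behavioral model of those authors once risk aversion is given a positive floor.

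## 1 Introduction

Robo-advisors can rebalance a portfolio far more often than they consult its owner. A model of automated advice should therefore remain well behaved when the time between trades is short.

Capponi, Ólafsson and Zariphopoulou (2022), henceforth COZ, let the robo-advisor trade off the mean and variance of the return up to a fixed horizon. The tradeoff coefficient responds to market returns, economic regimes and reports from the client. Their main result, Proposition 4.1, expresses the subgame perfect allocation as a myopic term plus a hedging term, both computed from the future return of the strategy itself.

That result gives no estimate that is uniform in the number of periods. The obstacle is the hedging term. When risk aversion reacts to the market, this term feeds back quadratically into the moments of future returns. In the limit one obtains a fully coupled system of quadratic backward stochastic differential equations (BSDEs), and such systems can fail to have solutions (Frei and dos Reis, 2011).

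We show that the feedback stays under control on every finite horizon. We require bounded coefficients, a floor on risk aversion, and that redrawing the returns in a short time window has a small effect on the coefficients. Under these conditions we prove three results.

1. For small time steps, the second moment of the equilibrium return and the accumulated squared risk exposure are bounded independently of the step. If the coefficients are Lipschitz in the path of returns, the exposure itself is uniformly bounded.
2. The continuous-time problem has a unique equilibrium among admissible wealth-independent allocations.
3. With Gaussian innovations and converging coefficients, the strategies of COZ converge to this equilibrium.

We allow several risky assets, path-dependent risk aversion, and investment opportunities correlated with returns.

The proof rests on the function $be^{a^2/b}+\kappa b^{-2}$ of the first two moments $(a,b)$ of the future return. Along an equilibrium this function is a submartingale up to an exponential factor, so neither moment can explode. A separate argument shows that hedging cannot concentrate in a short time interval. It applies to discrete and continuous trading at once.

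Section 2 reviews related work and Section 3 sets up the model. Section 4 states the main results, Section 5 applies them, and Section 6 concludes. Proofs are in Appendices A–C.

## 2 Literature Review

The criterion of COZ is the one of Björk, Murgoci and Zhou (2014), in which risk aversion is inversely proportional to wealth, but with a stochastic coefficient. Björk, Murgoci and Zhou solve the continuous-time problem with constant coefficients, and Liang, Wang and Xia (2024) treat deterministic coefficients. Wang and Zheng (2021) characterize closed-loop equilibria of general problems with random coefficients.

Existence results with random coefficients concern other formulations. Basak and Chabakauri (2010) and Czichowsky (2013) apply a constant risk aversion to the level of wealth. Hu, Jin and Zhou (2012) use open-loop deviations, which leave future dollar positions unchanged. Dai, Jin, Kou and Xu (2021) use log-returns. Lei, Pun and Tang (2024) list state-dependent risk aversion in incomplete markets among possible extensions of their work. For a utility-variance criterion on log-returns, Cao, Liang, Wang and Yu (2025) reach a coupled quadratic system, and solve it under zero correlation or bounded positions. We know of no earlier global existence theorem for the present criterion when risk aversion depends on the path of returns.

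Convergence of discrete equilibria was proved by Czichowsky (2013) for his criterion, and by Bensoussan, Wong, Yam and Yung (2014) for wealth-dependent risk aversion with deterministic coefficients. Desmettre (2026) obtains a first-order rate for smooth, uniformly elliptic Markov problems, assuming that a smooth continuous-time equilibrium is given. We construct the limit and use neither smoothness nor a Markov state, but we obtain no rate.

From a methodological perspective, our system has the growth structure of Bensoussan and Frehse (2002). Xing and Žitković (2018) solve Markovian systems of this type under an a priori bound. The non-Markovian theorem of Jackson and Žitković (2022) needs a triangular dependence that our system lacks. We borrow several tools:

- the function $\Psi$ in Lemma B.1 is a variant of the Bensoussan–Frehse test function;
- resampling a window of Brownian increments is the decoupling method of Geiss and Ylinen (2021);
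- stability through slicing follows Delbaen and Tang (2010) and Harter and Richou (2019);
- the iteration in Lemma B.5 is the hole-filling device of Widman (1971);
- the local fixed point is that of Tevzadze (2008).

## 3 Modeling Framework

### 3.1 Market and Wealth Dynamics

We work on the product of two probability spaces. The first carries a $d$-dimensional Brownian motion $W$, which drives returns. The second carries an arbitrary right-continuous filtration $(\mathcal G_t)$ of non-traded information, such as regimes and client reports. Let $(\mathcal F_t)$ be the augmented filtration generated by both, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$.

There is a bank account with rate $r$, and there are $d$ risky assets with invertible volatility matrix $\sigma$ and market price of risk $\theta$. We describe wealth proportions $\pi$ by the exposure $u=\sigma^\top\pi$. The horizon is $T<\infty$.

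With *continuous trading*, denoted by $h=0$, every $t\in[0,T]$ is a trading date and
$$dX_t/X_t=(r_t+u_t\cdot\theta_t)\,dt+u_t\cdot dW_t .$$

With *discrete trading*, the trading dates are $t_n=nh$, where $T/h$ is an integer, and
$$X_{n+1}/X_n=R_n+\sqrt h\,u_n\cdot\zeta_n,\qquad R_n=1+r_nh,\qquad \zeta_n=g_n+\sqrt h\,\theta_n .$$
A subscript $n$ refers to date $t_n$, and sequences are identified with step processes. The innovation $g_n$ is a function of $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and of $\mathcal G_{t_n}$, with
$$\mathbb E_ng_n=0,\qquad \mathbb E_ng_ng_n^\top=I,\qquad \mathbb E_n|g_n|^4\le K .$$
Every regime-dependent return law of COZ with a finite fourth moment can be represented in this way. The *Gaussian case* is $g_n=\Delta W_n/\sqrt h$.

### 3.2 Client's Risk Aversion Process

Let $\gamma>0$ be the robo-advisor's model of the client's risk aversion, and let $\rho=1/\gamma$. The *data* $D=(r,\theta,\rho)$ form an adapted càdlàg process, or an adapted sequence if $h>0$.

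Let $W'$ be an independent copy of $W$. For a random variable or process $\xi$, let $\xi^{t,t'}$ be the result of replacing the increments of $W$ on $(t,t']$ by those of $W'$, leaving everything else unchanged.

**Assumption 3.1.** There are a constant $K$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that:

(i) $|D|\le K$;

(ii) for all trading dates $t<t'$,
$$\mathbb E_t\Big[\sup_s|D_s-D_s^{t,t'}|^4\Big]\le\omega(t'-t)^4 .$$

Part (i) includes the floor $\gamma\ge1/K$. Part (ii) places no restriction on the response to non-traded information.

### 3.3 Investment Criterion

Let $G_t=X_T/X_t$ be the gross return; in discrete time it is the product of the remaining one-period returns. Define the *moment process* and the objective by
$$Y_t=(a_t,b_t)=(\mathbb E_tG_t,\ \mathbb E_tG_t^2),\qquad J_t(u)=a_t-1-\tfrac{\gamma_t}{2}(b_t-a_t^2).$$

For $h>0$, an *equilibrium* is a sequence in which each $u_n$ maximizes $J_n$ given the later allocations, as in COZ.

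For $h=0$, a progressive process $u$ is *admissible* if its second moment $b$ is bounded and
$$\|u\|_*^2:=\sup_t\Big\|\mathbb E_t\int_t^T|u_s|^2ds\Big\|_\infty<\infty .$$
All bounded strategies are admissible. Let $u^{t,\varepsilon,\nu}$ equal $\nu\in\mathbb R^d$ on $[t,t+\varepsilon)$ and $u$ elsewhere. An admissible $u$ is an *equilibrium* if, for almost every $t$ and every $\nu$,
$$\varepsilon^{-1}\big(J_t(u^{t,\varepsilon,\nu})-J_t(u)\big)^+\to0\quad\text{in probability as }\varepsilon\downarrow0 .$$
After a deviation, later selves thus keep their proportions, as they do in the discrete game.

## 4 Optimal Investment Strategy

For $y=(a,b)$ with $b>0$ and $z=(z^a,z^b)\in\mathbb R^{2\times d}$, set $p=a\theta+z^a$, $q=b\theta+z^b$, $\lambda=a+\rho$, and
$$U=\frac{\lambda p-q}{b},\qquad f^a=ra+U\cdot p,\qquad f^b=2rb+2U\cdot q+b|U|^2 .$$
Equivalently, $f^b=2rb+(\lambda^2|p|^2-|q|^2)/b$. We regard $U$ and $f=(f^a,f^b)$ as functions of $(D,y,z)$, and consider the system
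$$dY_t=-f(D_t,Y_t,Z_t)\,dt+Z_t\,dW_t+dN_t,\qquad Y_T=(1,1),\tag{4.1}$$
where $N$ is a local martingale orthogonal to $W$.

**Theorem 4.1.** *Let Assumption 3.1 hold. There are constants $h_*>0$ and $C$, depending only on $(d,K,T,\omega)$, with the following properties.*

*(i) For $0<h\le h_*$ there is a unique equilibrium. It is given by*
$$\sqrt h\,u_n=\mathrm{Var}_n(\zeta_nG_{n+1})^{-1}\Big(\rho_n\mathbb E_n[\zeta_nG_{n+1}]-R_n\,\mathrm{Cov}_n(\zeta_nG_{n+1},G_{n+1})\Big).\tag{4.2}$$

*(ii) For $h=0$ there is a unique admissible equilibrium, up to $dt\otimes d\mathbb P$-null sets. Its moment process solves (4.1), and*
$$u_t=\Big(\frac{a_t(a_t+\rho_t)}{b_t}-1\Big)\theta_t+\frac{(a_t+\rho_t)Z^a_t-Z^b_t}{b_t}.\tag{4.3}$$

*(iii) In both cases, for all trading dates $t<t'$,*
$$C^{-1}\le b_t\le C,\qquad \mathbb E_t\int_t^{t'}|u_s|^2ds\le C\big(t'-t+\omega(t'-t)^2\big).$$
*If $\omega(\delta)=L\sqrt\delta$ for a constant $L$, then $|u|\le C$ almost everywhere.*

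For $d=1$, formula (4.2) is the formula of COZ. The new content in discrete time is part (iii), whose constants do not depend on $h$.

In (4.3), the first term is proportional to the current market price of risk. The second hedges the response of future portfolio returns to the current market return, and it vanishes when the data do not depend on $W$.

**Theorem 4.2.** *Let $D$ be continuous-time data, and let $D^h$ be data for Gaussian discrete models. Suppose that all of them satisfy Assumption 3.1 with the same $K$ and $\omega$, and that $D^h\to D$ in $dt\otimes d\mathbb P$-measure as $h\to0$. Then the corresponding equilibria satisfy*
$$\mathbb E\int_0^T|u^h_t-u_t|^2dt+\max_n\mathbb E|Y^h_n-Y_{t_n}|^2\longrightarrow0 .$$

The hypotheses on $D^h$ hold for the sampled data $D^h_n=D_{t_n}$.

## 5 Performance of the Robo-Advising Framework

### 5.1 Two Robo-Advising Models

**Behavioral model.** Let $d=1$. Let $r$, $\theta$ and $\sigma>0$ be functions of a càdlàg, $\mathcal G$-adapted regime with finitely many states. Interaction takes place at the dates $k\phi$. For $k\ge1$ and $t\in[k\phi,(k+1)\phi)$, set
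$$\gamma_t=\max\Big\{\gamma_{\min},\ \gamma^\circ_t\exp\Big(-\frac\beta\phi\int_{(k-1)\phi}^{k\phi}\sigma_s\,dW_s\Big)\Big\},$$
and omit the exponential for $t<\phi$. Here $\gamma_{\min}>0$, and $\gamma^\circ$ is any positive càdlàg $\mathcal G$-adapted process. It collects the effects of age, regime and reported idiosyncratic shocks.

In the discrete version, $\phi$ is a multiple of $h$, innovations are Gaussian, and the regime and $\gamma^\circ$ are frozen between trading dates. This is the model of Section 5.1 in COZ, written in calendar time and given a floor.

**Factor model.** Let
$$d\Xi=\mu(\Xi)\,dt+\Sigma(\Xi)\,dW+\Sigma^\circ(\Xi)\,dW^\circ,$$
where $W^\circ$ is a $\mathcal G$-Brownian motion, the coefficients are Lipschitz, and $\Sigma$ is bounded. No ellipticity is needed. Let $D$ be bounded and càdlàg, with $D_t$ a function of $(\Xi_s)_{s\le t}$ that is Lipschitz in the supremum norm, uniformly in $t$. For instance, risk aversion may respond to moving averages and drawdowns. The discrete version is Gaussian and samples $D$.

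**Proposition 5.1.** *Both models satisfy Assumption 3.1 with $\omega(\delta)=L\sqrt\delta$, uniformly in $h$, and both satisfy the hypotheses of Theorem 4.2. Hence, on every horizon, the equilibrium exposures are bounded uniformly for small $h$ and converge to the unique admissible continuous-time equilibrium.*

### 5.2 Errors in the Risk Profile

The next result bounds the effect of a misspecified risk profile on the portfolio, uniformly in the trading frequency.

**Proposition 5.2.** *Let $D$ and $\tilde D$ satisfy Assumption 3.1 with the same filtration, the same innovations and the same $h\in[0,h_*]$. Then*
$$\mathbb E\int_0^T|u_t-\tilde u_t|^2dt\le C\Big(\mathbb E\sup_t|D_t-\tilde D_t|^4\Big)^{1/2},$$
*where $C$ depends only on $(d,K,T,\omega)$.*

## 6 Concluding Remarks

Under Assumption 3.1, the adaptive mean-variance strategy remains stable as trading becomes frequent, and its Gaussian version has a well-defined limit.

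The results have limits. On a fixed grid, COZ state their formula without Assumption 3.1. Our assumption excludes lognormal risk aversion without a floor. It also excludes, in general, risk scores that jump as a function of the return observed at a fixed date. We have not verified it for interactions triggered by hitting times of returns. Uniqueness in continuous time is proved only among wealth-independent allocations, and the constants $h_*$ and $C$ are not explicit.

## A Properties of the Optimal Investment Strategy

Unless stated otherwise, positive constants $c,C$ depend only on $(d,K,T)$. From Lemma B.5 on, they may also depend on $\omega$.

We use the standard *energy inequality*. Let $A$ be increasing, and either adapted and absolutely continuous, or a sum of $\mathcal F_{t_n}$-measurable increments $A_{n+1}-A_n$. If $\mathbb E_s[A_{t'}-A_s]\le\varepsilon$ for all trading dates $s\in[t,t']$, then
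$$\mathbb E_t(A_{t'}-A_t)^k\le k!\,\varepsilon^{k-1}\,\mathbb E_t[A_{t'}-A_t].\tag{A.1}$$
This follows by induction from $(A_{t'}-A_t)^k\le k\int_t^{t'}(A_{t'}-A_s)^{k-1}dA_s$ and its discrete analogue. In particular, $\mathbb E_te^{(A_{t'}-A_t)/(2\varepsilon)}\le2$.

### A.1 Continuous Trading

**Lemma A.1.** *Let $u$ be admissible, let $Y$ be its moment process, and let $Z$ be the integrand against $W$ in the martingale part of $Y$. Then $b$ is bounded away from zero, and $u$ is an equilibrium if and only if $u=U(D,Y,Z)$ almost everywhere. In that case (4.1) holds.*

**Proof of Lemma A.1.** Constants here may depend on $u$ and $\nu$. Jensen's inequality gives $a_t\ge\exp(\mathbb E_t\log G_t)\ge c$, and $b\ge a^2$. Since $Xa$ and $X^2b$ are martingales, the product rule and the Kunita–Watanabe decomposition give
$$da=-(ra+u\cdot p)\,dt+Z^a\,dW+dN^a,$$
$$db=-(2rb+2u\cdot q+b|u|^2)\,dt+Z^b\,dW+dN^b .$$
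These equations are (4.1) when $u=U$. Itô's formula for $|Y|^2$ and Young's inequality give $\|Z\|_*<\infty$.

Let $S$ be the wealth obtained from $S_t=1$ with the constant exposure $\nu$. The deviation changes the moments at time $t$ by
$$\Delta a=\mathbb E_t[S_{t+\varepsilon}a_{t+\varepsilon}]-a_t=\mathbb E_t\int_t^{t+\varepsilon}S_s\,(\nu-u_s)\cdot p_s\,ds,$$
$$\Delta b=\mathbb E_t\int_t^{t+\varepsilon}S_s^2\,\big(2(\nu-u_s)\cdot q_s+b_s(|\nu|^2-|u_s|^2)\big)\,ds .$$
Let $\varphi$ be either integrand without its factor $S^k$, where $k=1,2$. By (A.1), $\int_0^T|\varphi|\,ds\in L^2$. Since $\sup S$ has all moments, this justifies dropping the local martingales above.

Let $t$ be a Lebesgue point of the $L^1(\mathbb P)$-valued functions $p,\,q,\,b,\,u\cdot p,\,u\cdot q,\,b|u|^2$. The variable $O=\sup_{[t,t+\varepsilon]}|S^k-1|$ satisfies $O\le\varepsilon^{1/4}+\varepsilon^{-3/2}O^7$ and $\|O^7\|_2\le C\varepsilon^{7/2}$. Hence $\mathbb E[O\int_t^{t+\varepsilon}|\varphi|\,ds]=o(\varepsilon)$. So $\Delta a/\varepsilon$ and $\Delta b/\varepsilon$ converge in $L^1$ to the respective values $\varphi_t$.

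Since $\rho_t\Delta J=\lambda_t\Delta a-\frac12\Delta b+\frac12(\Delta a)^2$, we obtain
$$\rho_t\,\Delta J/\varepsilon\longrightarrow\tfrac12b_t\big(|u_t-U_t|^2-|\nu-U_t|^2\big)\quad\text{in probability}.$$
The limit is almost surely nonpositive for every $\nu$ exactly when $u_t=U_t$ almost surely. ∎

### A.2 One Step of Backward Induction

Fix a compact convex set $\mathcal K\subset\{b>0\}$. Let $Y'=(a',b')\in\mathcal K$ be $\mathcal F_{t_{n+1}}$-measurable. It stands for the moments of the return from $t_{n+1}$ onward. Define
$$\bar y=(\bar a,\bar b)=\mathbb E_nY',\qquad V=\mathbb E[Y'\,|\,\mathcal F_{t_n},\Delta W_n]-\bar y,$$
$$v^2=\mathbb E_n|V|^2,\qquad z=h^{-1/2}\,\mathbb E_n[Vg_n^\top],\qquad \eta=\sqrt h+v .$$
Bessel's inequality gives $h|z|^2\le v^2$.

**Lemma A.2.** *There is $\eta_0>0$ such that, if $\eta\le\eta_0$, then $J_n$ has a unique maximizer $u$, given by (4.2). The resulting moments $\bar y+F$ satisfy*
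$$\sqrt h\,u=\sqrt h\,U(D_n,\bar y,z)+O(\eta^2),\qquad F=h\,f(D_n,\bar y,z)+O(\eta^3).\tag{A.2}$$
*In particular, $\sqrt h|u|\le C\eta$ and $|F|\le C\eta^2$.*

*For a second such input $(\tilde D_n,\tilde Y')$ with the same $g_n$, write $\Delta$ for differences and let $\alpha=2h+v^2+\tilde v^2$. Then*
$$|\Delta(\bar y+F)|^2+ch|\Delta u|^2\le(1+C_2\alpha)\,\mathbb E_n|\Delta Y'|^2+C_2\alpha|\Delta D_n|^2 .\tag{A.3}$$
*The constants depend only on $d$, $K$ and $\mathcal K$.*

**Proof of Lemma A.2.** We drop the index $n$. With $p,q$ evaluated at $(D,\bar y,z)$, set
$$\hat p=\mathbb E_n[a'\zeta]=\sqrt h\,p,\qquad \hat q=\mathbb E_n[b'\zeta]=\sqrt h\,q,$$
$$B=\mathbb E_n[b'\zeta\zeta^\top]=\bar b\,(I+h\theta\theta^\top)+\mathbb E_n[V^b\zeta\zeta^\top].$$
Then $\hat p,\hat q=O(\eta)$. The fourth-moment bound gives $B=\bar bI+O(\eta)$.

The choice $w=\sqrt h\,u$ produces the moments
$$R\bar a+w\cdot\hat p\qquad\text{and}\qquad R^2\bar b+2R\,w\cdot\hat q+w^\top Bw .$$
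For small $\eta$, the matrix $B-\hat p\hat p^\top$ is uniformly positive definite. So $J_n$ is strictly concave in $w$, with maximizer
$$w=(B-\hat p\hat p^\top)^{-1}\big((R\bar a+\rho)\hat p-R\hat q\big).$$
This is (4.2), and substitution gives (A.2).

For two inputs, let $\bar v^2=\mathbb E_n|\Delta V|^2$ and $\tau=|\Delta\bar y|+|\Delta D|$. Then $|\Delta\hat p|+|\Delta\hat q|\le C(\bar v+\sqrt h\,\tau)$ and $|\Delta B|\le C(\bar v+\tau)$. The formulas above therefore give
$$|\Delta w|\le C(\bar v+\sqrt\alpha\,\tau),\qquad |\Delta F|\le C(\sqrt\alpha\,\bar v+\alpha\tau).$$
By the Cauchy–Schwarz inequality,
$$|\Delta(\bar y+F)|^2\le(1+C\alpha)\big(|\Delta\bar y|^2+\tfrac12\bar v^2+\alpha|\Delta D|^2\big).$$
Add $c|\Delta w|^2$ with $c$ small, and use $|\Delta\bar y|^2+\bar v^2\le\mathbb E_n|\Delta Y'|^2$. This proves (A.3). ∎

## B Proofs and Auxiliary Results for Section 4

### B.1 A Priori Bounds

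For a smooth function $H$ of two variables, and with $z_i\in\mathbb R^2$ the columns of $z$, put
$$\mathcal LH(x)=\tfrac12\sum_{i=1}^d\nabla^2H(x)[z_i,z_i]-\nabla H(x)\cdot f(D,y,z).$$

**Lemma B.1.** *Let $|D|\le K$.*

*(a) The function $\psi=a^2/b$ satisfies $\mathcal L\psi(y)\ge0$ on $\{b>0\}$. There are $\kappa\ge1$, $c$ and $C_1$, depending only on $K$, such that $\Phi=be^\psi+\kappa b^{-2}$ has a positive definite Hessian on $\{b>0\}$ and*
$$\mathcal L\Phi(y)\ge c\big(|z^a|^2+|z^b|^2/b\big)-C_1\Phi(y)\qquad\text{whenever }a^2\le b .$$

*(b) Let $\mathcal K=\{b>0,\ a^2\le b,\ \Phi\le e^{(C_1+1)T}\Phi(1,1)\}$, a compact convex set. There is a smooth function $\Psi$ on $\mathbb R^2$ with positive definite Hessian such that*
$$0\le\Psi(x)\le C|x|^2,\qquad \mathcal L\Psi(x)\ge|z|^2-C\qquad\text{for }x\in\mathcal K-\mathcal K,\ y\in\mathcal K .$$

**Proof of Lemma B.1.** (a) Put
$$k=a/\sqrt b,\qquad \ell=\lambda/\sqrt b,\qquad P=p/\sqrt b,\qquad Q=q/b,\qquad S=2kP-k^2Q .$$
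Then $f^a=\sqrt b\,(rk+\ell|P|^2-P\cdot Q)$ and $f^b=b\,(2r+\ell^2|P|^2-|Q|^2)$. The second-order part of $\mathcal L\psi$ is $|P-kQ|^2$. It follows that
$$\mathcal L\psi=(1-\ell k)^2|P|^2,\qquad \nabla\psi\cdot z=S-k^2\theta,\qquad z^b=b(Q-\theta).$$
Consequently,
$$\frac{\mathcal L(be^\psi)}{be^\psi}=|Q|^2-\ell^2|P|^2-2r+(1-\ell k)^2|P|^2+\tfrac12|S-k^2\theta|^2+(Q-\theta)\cdot(S-k^2\theta).$$
For $|k|\le1$, the right side is at least $\mathcal Q_\ell-C(1+|P|+|Q|)$, where
$$\mathcal Q_\ell=\tfrac12|Q|^2+\tfrac12|Q+S|^2+\big((1-\ell k)^2-\ell^2\big)|P|^2 .$$
We also have
$$\mathcal L(b^{-2})=b^{-2}\big(4r+2\ell^2|P|^2-2|Q|^2+3|Q-\theta|^2\big)\ge b^{-2}\big(2\ell^2|P|^2-C\big).$$

*Large $b$.* Since $2kP=(Q+S)-(1-k^2)Q$, the Cauchy–Schwarz inequality gives
$$\mathcal Q_k\ge\Big(\frac{2k^2}{1+(1-k^2)^2}-k^2+(1-k^2)^2\Big)|P|^2 .$$
The coefficient is at least $(1-k^2)^2$, and it equals $1$ at $|k|=1$. If $P=0$, then $\mathcal Q_k\ge\frac12|Q|^2$. So $\mathcal Q_k$ is positive definite in $(P,Q)$, uniformly for $|k|\le1$. Because $|\ell-k|\le K/\sqrt b$, there are $c>0$ and $b_1\ge1$ with $\mathcal Q_\ell\ge c(|P|^2+|Q|^2)$ for $b\ge b_1$.

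*Small $b$.* Take $\kappa=eb_1^3$. For $b\le b_1$ we have $\kappa b^{-2}\ge be^\psi$, and
$$\mathcal Q_\ell+2\ell^2|P|^2\ge\tfrac12|Q|^2+\big((1-\ell k)^2+\ell^2\big)|P|^2\ge\tfrac12\big(|P|^2+|Q|^2\big).$$

In both cases, absorbing the linear terms gives $\mathcal L\Phi\ge cb(|P|^2+|Q|^2)-C\Phi$. The claimed bound follows from
$$b(|P|^2+|Q|^2)\ge\tfrac12\big(|z^a|^2+|z^b|^2/b\big)-2K^2b .$$
Finally, for $x=(x_1,x_2)\in\mathbb R^2$ we have $\nabla^2(be^\psi)[x,x]=e^\psi\big(2x_1^2+b(\nabla\psi\cdot x)^2\big)$. Adding $\kappa b^{-2}$ makes this form positive definite.

(b) On $\mathcal K$ we have $|f^a|\le C_0|z^a||z|+C(1+|z|)$ and $|f^b|\le C_0|z|^2+C$. Let
$$\Psi=e^\chi-e,\qquad \chi(x)=\Lambda x_1^2+\cosh(\Lambda'x_2).$$
Write $\mathrm{ch}=\cosh(\Lambda'x_2)$ and $S'=\nabla\chi\cdot z$. Then $|2\Lambda x_1z^a|\le|S'|+\Lambda'\mathrm{ch}\,|z|$. Using $C_0|S'||z|\le\frac12|S'|^2+\frac12C_0^2|z|^2$, we get
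$$e^{-\chi}\mathcal L\Psi\ge\Lambda|z^a|^2+\tfrac12\Lambda'^2\mathrm{ch}\,|z^b|^2-\big(\tfrac12C_0^2+2C_0\Lambda'\mathrm{ch}\big)|z|^2-C_{\Lambda,\Lambda'}(1+|z|).$$
Choose $\Lambda'$ and then $\Lambda$ so large that the quadratic terms add up to at least $2|z|^2$. ∎

From now on, $\mathcal K$ is the set in Lemma B.1(b). The next lemma replaces Itô's formula in discrete time.

**Lemma B.2.** *Let $H$ be smooth, with positive definite Hessian, near a compact convex set $\mathcal C$. In the setting of Lemma A.2, let $M'$ be $\mathcal F_{t_n}\vee\mathcal G_{t_{n+1}}$-measurable with $Y'-M'\in\mathcal C$. Let $\bar x=\bar y-\mathbb E_nM'$. For small $\eta$,*
$$\mathbb E_nH(Y'-M')-H(\bar x+F)\ge h\,\mathcal LH(\bar x)+c\,(v^2-h|z|^2)-C\eta^3,$$
*where $\mathcal L$ is taken at $(D_n,\bar y,z)$, and the constants may depend on $H$ and $\mathcal C$.*

**Proof of Lemma B.2.** The increment $\Delta W_n$ is independent of $\mathcal F_{t_n}\vee\mathcal G_{t_{n+1}}$. So Jensen's inequality gives $\mathbb E_nH(Y'-M')\ge\mathbb E_nH(\bar x+V)$.

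Let $\mathcal H=\nabla^2H(\bar x)$. For every $L\in\mathbb R^2$,
$$H(\bar x+V)-H(\bar x)-\nabla H(\bar x)\cdot V\ge\mathcal H[L,V]-\tfrac12\mathcal H[L,L]+c|V-L|^2-C|L|^3 .$$
For $|L|$ below a fixed small constant, this follows from strong convexity at $\bar x+L$, Taylor's formula at $\bar x$, and Young's inequality. For larger $|L|$, the left side is nonnegative and the right side is negative if $C$ is large, because $V$ is bounded.

Take $L=\sqrt h\,zg_n$. Then
$$\mathbb E_n\mathcal H[L,V]=\mathbb E_n\mathcal H[L,L]=h\sum_i\mathcal H[z_i,z_i],\qquad \mathbb E_n|V-L|^2=v^2-h|z|^2,\qquad \mathbb E_n|L|^3\le Cv^3 .$$
Finally, (A.2) gives $H(\bar x+F)=H(\bar x)+h\nabla H(\bar x)\cdot f+O(\eta^3)$. ∎

We now treat both trading regimes together. A *solution on $[t_0,T]$* means the following.

- For $h=0$, it is a bounded càdlàg solution of (4.1) on $[t_0,T]$, with $b$ bounded away from zero and $\int|Z|^2ds<\infty$ almost surely. We set $u=U(D,Y,Z)$ and $dA=(1+|Z|^2)\,ds$.
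- For $h>0$, it is a sequence obtained from $Y_T=(1,1)$ by the step of Lemma A.2, such that $h\le\varepsilon_1$ and $v_n^2\le\varepsilon_1$ at every step. We set $A_{n+1}-A_n=h+v_n^2$.

Here $\varepsilon_1>0$ is a constant depending only on $(d,K,T)$, taken small enough for Lemmas A.2, B.2 and B.3 and for Section B.2.

**Lemma B.3.** *Every solution takes values in $\mathcal K$. For trading dates $t<t'$ in its domain,*
$$|Y_t-\mathbb E_tY_{t'}|+\mathbb E_t\int_t^{t'}|u|^2ds\le C\,\mathbb E_t[A_{t'}-A_t],\tag{B.1}$$
$$\mathbb E_t[A_{t'}-A_t]\le C(t'-t)+C\,\mathbb E_t|Y_{t'}-Y_{t'}^{t,t'}|^2 .\tag{B.2}$$
*In particular, $\mathbb E_t[A_T-A_t]\le C_3$ for a constant $C_3$.*

**Proof of Lemma B.3.** *Values in $\mathcal K$, for $h=0$.* Let $H$ be convex and let $M$ be a martingale orthogonal to $W$. By Itô's formula,
$$H(Y-M)-\int\mathcal LH(Y-M)\,ds$$
is a local submartingale, because the jump terms and the second-order term of $N-M$ are nonnegative. Take $M=0$. Then $\psi(Y)$ is a bounded submartingale ending at $1$, so $a^2\le b$. Next, $e^{C_1t}\Phi(Y_t)$ is a bounded submartingale, so $Y\in\mathcal K$.

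*Values in $\mathcal K$, for $h>0$.* We argue by backward induction. The inequality $a_n^2\le b_n$ holds by Jensen's inequality. Lemmas B.1(a) and B.2, with $M'=0$, give
$$\Phi(Y_n)\le\mathbb E_n\Phi(Y_{n+1})+C_1h\,\Phi(\bar y)-cv_n^2+C\eta^3\le\big(1+(C_1+1)h\big)\,\mathbb E_n\Phi(Y_{n+1}).$$
The last step uses convexity, the bound $\Phi\ge1$, and $C\eta^3\le h+cv_n^2$ for small $\varepsilon_1$. Hence $\Phi(Y_n)\le e^{(C_1+1)(T-t_n)}\Phi(1,1)$.

*Proof of (B.2).* Let $\xi^\circ=\mathbb E[Y_{t'}\,|\,\mathcal F_t\vee\mathcal G_{t'}]$ and $M_s=\mathbb E_s\xi^\circ\in\mathcal K$. For $s\in[t,t']$, the variable $M_s$ is $\mathcal F_t\vee\mathcal G_s$-measurable. So $M$ is orthogonal to $W$ on $[t,t']$. Apply Lemma B.1(b) to $\Psi(Y-M)$, using Itô's formula if $h=0$ and Lemma B.2 if $h>0$. Since $\Psi\ge0$,
$$c\,\mathbb E_t[A_{t'}-A_t]\le\mathbb E_t\Psi(Y_{t'}-\xi^\circ)+C(t'-t).$$
Averaging $Y_{t'}^{t,t'}$ over $W'$ gives $\xi^\circ$. Hence
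$$\mathbb E_t|Y_{t'}-\xi^\circ|^2\le\mathbb E_t|Y_{t'}-Y_{t'}^{t,t'}|^2,\tag{B.3}$$
and (B.2) follows.

Finally, (B.1) follows from $|f|+|U|^2\le C(1+|z|^2)$ on $\mathcal K$ if $h=0$, and from Lemma A.2 if $h>0$. ∎

### B.2 Stability and Uniform Slicing

For $h=0$, consider two points $(D,y,z)$ and $(\tilde D,\tilde y,\tilde z)$ with $y,\tilde y$ in a small neighborhood of $\mathcal K$. With $\mu=1+|z|+|\tilde z|$,
$$|\Delta f|+\mu|\Delta U|\le C\mu|\Delta z|+C\mu^2(|\Delta y|+|\Delta D|).\tag{B.4}$$
After decreasing $c$ and increasing the constant $C_2$ of (A.3), it follows that
$$2|\Delta y||\Delta f|+c|\Delta U|^2\le|\Delta z|^2+C_2(2+|z|^2+|\tilde z|^2)(|\Delta y|^2+|\Delta D|^2).\tag{B.5}$$

Set $\varepsilon_0=1/(8C_2)$ and require $\varepsilon_1\le\varepsilon_0/2$. Call an interval $[t,t']$ between trading dates *thin* if $\mathbb E_s[A_{t'}-A_s]\le\varepsilon_0$ for every trading date $s$ in it. Every single step of a discrete solution is thin.

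**Lemma B.4.** *Let $Y$ and $\tilde Y$ be solutions on $[t'',T]$ with data $D$ and $\tilde D$, and with the same trading dates and innovations. Suppose that, for each of them, $[t'',T]$ splits into at most $m$ thin intervals. Then*
$$|\Delta Y_{t''}|^2+c\,\mathbb E_{t''}\int_{t''}^T|\Delta u|^2ds\le2^{m/2}\Big(\mathbb E_{t''}\sup_s|\Delta D_s|^4\Big)^{1/2}.\tag{B.6}$$
*Moreover, under Assumption 3.1, for any trading dates $t<t'\le t''$,*
$$\mathbb E_t|Y_{t''}-Y_{t''}^{t,t'}|^2\le2^{m/2}\,\omega(t'-t)^2 .\tag{B.7}$$

**Proof of Lemma B.4.** Let $\Gamma_s=C_2(A_s-A_{t''}+\tilde A_s-\tilde A_{t''})$. By (A.1) on each thin interval, $\mathbb E_{t''}e^{4C_2(A_T-A_{t''})}\le2^m$, and the same holds for $\tilde A$. Hence $\mathbb E_{t''}e^{2\Gamma_T}\le2^m$.

If $h=0$, Itô's formula and (B.5) show that
$$e^\Gamma|\Delta Y|^2+\int e^\Gamma\big(|\Delta D|^2d\Gamma-c|\Delta u|^2ds\big)$$
is a local submartingale. It is bounded above by $Ce^{\Gamma_T}$. If $h>0$, iterate (A.3) with the weights $\prod_{j<n}(1+C_2\alpha_j)$, whose increments telescope. In both cases, the left side of (B.6) is at most $\mathbb E_{t''}[e^{\Gamma_T}\sup_s|\Delta D_s|^2]$. The Cauchy–Schwarz inequality gives (B.6).

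For (B.7), enlarge the filtration by $W'$. This is an independent enlargement of the original filtration, and also of the filtration generated by $W^{t,t'}$ and $\mathcal G$. So $Y$ and $Y^{t,t'}$ are solutions in the enlarged filtration, with data $D$ and $D^{t,t'}$ and with the same thin intervals. After $t'$ they are driven by the same Brownian increments and innovations. The argument for (B.6) therefore applies to this pair. Take $\mathbb E_t$ and use Assumption 3.1(ii). ∎

**Lemma B.5.** *There is $m_*=m_*(d,K,T,\omega)$ such that the domain of every solution whose data satisfy Assumption 3.1 splits into at most $m_*$ thin intervals. Consequently, for trading dates $t<t'$ in the domain,*
$$\mathbb E_t[A_{t'}-A_t]\le C\,e(t'-t),\qquad\text{where }e(\delta)=\delta+\omega(\delta)^2 .\tag{B.8}$$

**Proof of Lemma B.5.** *Step 1: a hole-filling inequality.* Let $t<t'\le t''$ be trading dates in the domain, and suppose that $[t'',T]$ splits into $m$ thin intervals. Resampling preserves $\mathbb E_t$. It also commutes with conditioning at time $t'$ in the enlarged filtration. Hence
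$$\mathbb E_t|Y_{t'}-Y_{t'}^{t,t'}|\le2\,\mathbb E_t|Y_{t'}-\mathbb E_{t'}Y_{t''}|+\mathbb E_t|Y_{t''}-Y_{t''}^{t,t'}| .$$
Since $\mathcal K$ is bounded, (B.1), (B.2) and (B.7) give
$$\mathbb E_t[A_{t'}-A_t]\le C_4\Big(t'-t+\mathbb E_t[A_{t''}-A_{t'}]+2^{m/4}\omega(t'-t)\Big),$$
where $C_4$ does not depend on $m$. Add $C_4\mathbb E_t[A_{t'}-A_t]$ to both sides. With $\vartheta=C_4/(1+C_4)<1$, we obtain
$$\mathbb E_t[A_{t'}-A_t]\le\vartheta\,\mathbb E_t[A_{t''}-A_t]+(t'-t)+2^{m/4}\omega(t'-t).\tag{B.9}$$

*Step 2: choice of scales.* For $t\in\mathbb R$ and a given solution, count the least number of thin intervals that lead from the first trading date of its domain at or after $t$ to $T$. Let $m(t)$ be the supremum of this count over all solutions, all $h\ge0$, and all models with the given $(d,K,T,\omega)$. The function $m$ is nonincreasing, and $m(t)=0$ for $t\ge T$.

Suppose that $t^*=\inf\{t:m(t)<\infty\}$ is finite. Choose $j_*$ with $\vartheta^{j_*}C_3\le\varepsilon_0/2$. Starting from $\delta_0=1$, choose $\delta_{j+1}\in(0,\delta_j]$ so that
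$$2\delta_{j+1}+2^{m(t^*+\delta_j/2)/4}\,\omega(2\delta_{j+1})\le(1-\vartheta)\varepsilon_0/2 .$$
This is possible because $m(t^*+\delta_j/2)<\infty$. Write $\delta_*=\delta_{j_*}$.

*Step 3: crossing $t^*$.* Consider a solution with $h\le\delta_*$, and a trading date $t<T$ in its domain with $t\ge t^*-\delta_*/2$. For $j\le j_*$, let $s_j$ be the first trading date at or after $(t+\delta_j)\wedge T$. Then $s_j-t\le2\delta_j$, and either $s_j=T$ or $s_j\ge t^*+\delta_j/2$. Apply (B.9) with $t'=s_{j+1}$ and $t''=s_j$:
$$\mathbb E_t[A_{s_{j+1}}-A_t]\le\vartheta\,\mathbb E_t[A_{s_j}-A_t]+(1-\vartheta)\varepsilon_0/2 .$$
Iterating gives $\mathbb E_t[A_{s_{j_*}}-A_t]\le\vartheta^{j_*}C_3+\varepsilon_0/2\le\varepsilon_0$.

Thus, to the right of $t^*-\delta_*/2$, every interval of length at most $\delta_*$ between trading dates of the domain is thin. A solution with $h>\delta_*$ has at most $T/\delta_*$ steps, each of them thin. Hence $m(t^*-\delta_*/2)\le2T/\delta_*+1$, which contradicts the definition of $t^*$.

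Therefore $m_*=m(0)$ is finite. Combining (B.2) with (B.7) for $t''=t'$ gives (B.8). ∎

### B.3 Proofs of the Theorems

**Proof of Theorem 4.1.** (i) Choose $h_*\in(0,\varepsilon_1]$ with $2^{m_*/2}\omega(h_*)^2\le\varepsilon_1$. Suppose that backward induction has produced a solution on $[t_{n+1},T]$. Then
$$V=\mathbb E\big[Y_{n+1}-Y_{n+1}^{t_n,t_{n+1}}\,\big|\,\mathcal F_{t_n},\Delta W_n\big].$$
By (B.7) and Lemma B.5, $v_n^2\le2^{m_*/2}\omega(h)^2\le\varepsilon_1$. Lemma A.2 supplies the unique maximizer at $t_n$, and the solution extends to $[t_n,T]$. Induction completes the proof.

(ii) *Existence of a solution.* Suppose that a solution is given on $[t_0,T]$ with $t_0>0$; initially $t_0=T$. Let $M_t=\mathbb E_tY_{t_0}\in\mathcal K$, and let $Z^0$ be the integrand of $M$ against $W$. The martingale generated by $\mathbb E[Y_{t_0}|\mathcal F_t\vee\mathcal G_{t_0}]$ is orthogonal to $W$ on $[t,t_0]$. So (B.3) and (B.7) give
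$$\mathbb E_t\int_t^{t_0}|Z^0|^2ds\le C\,\omega(t_0-t)^2 .$$

On the interval $[(t_0-\delta)^+,t_0]$, consider the complete metric space of pairs $(y,z)$, with $y$ adapted and càdlàg and $z$ progressive, such that
$$\|y-M\|_\infty+\|z\|_*\le l .$$
Here $l\le1$ is small enough for (B.4) to apply. Map $(y,z)$ to the process
$$Y_t=\mathbb E_t\Big[Y_{t_0}+\int_t^{t_0}f(D,y,z)\,ds\Big]$$
and its integrand $Z$ against $W$.

If $\mathbb E_t\int_t^{t_0}|\varphi|\,ds\le\varepsilon$ for all $t$, then the process $\mathbb E_t\int_t^{t_0}\varphi\,ds$ is bounded by $\varepsilon$. By (A.1), its integrand has $\|\cdot\|_*$-norm at most $\sqrt2\,\varepsilon$. It follows that
$$\|Y-M\|_\infty+\|Z\|_*\le C\big(\omega(\delta)+\delta+l^2\big).$$
By (B.4), for $\delta\le1$ the map has Lipschitz constant at most $C(\sqrt\delta+l)$. Fix $l$ small and then $\delta$ small, both independently of $t_0$. The map is then a contraction of the space into itself, and its fixed point extends the solution. Finitely many such steps reach time $0$.

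*Verification.* By (B.8) and (A.1), $A_T-A_0$ has all exponential moments. So for $u=U(D,Y,Z)$, the variable $\sup_tX_t$ has all moments. By (4.1), $Xa$ and $X^2b$ are local martingales, and hence martingales. Thus $Y$ is the moment process of $u$, and $u$ is admissible by Lemma B.3. By Lemma A.1 it is an equilibrium. Formula (4.3) is $u=U$ written out.

*Uniqueness.* By Lemma A.1, every admissible equilibrium yields a solution on $[0,T]$. By Lemma B.5 and (B.6) with $\tilde D=D$, any two of these equilibria coincide.

(iii) The bounds on $b$ hold because $Y\in\mathcal K$. The bound on $u$ follows from (B.1) and (B.8). If $\omega(\delta)=L\sqrt\delta$, it reads $\mathbb E_t\int_t^{t'}|u|^2ds\le C(t'-t)$. For $h>0$, take $t'=t+h$. For $h=0$, use Lebesgue's differentiation theorem. ∎

**Proof of Theorem 4.2.** Let $(Y,Z,N,A)$ be the continuous-time solution. Write
$$I_n=\int_{t_n}^{t_{n+1}}f(D,Y,Z)\,ds,\qquad \beta_n=\mathbb E_n[A_{t_{n+1}}-A_{t_n}].$$
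By (B.8), $\beta_n\le Ce(h)$. By (A.1), $\mathbb E_n|I_n|^2\le Ce(h)\beta_n$. We apply the step of Lemma A.2 to the input $(D^h_n,Y_{t_{n+1}})$, and mark the resulting quantities with hats; in particular $\hat y_n=\mathbb E_nY_{t_{n+1}}$.

*Step 1: consistency.* The martingale $N$ is square integrable. Every square-integrable function of $\mathcal F_{t_n}$ and $\Delta W_n$ is an $\mathcal F_{t_n}$-measurable variable plus an integral against $W$. The increment of $N$ is therefore orthogonal to it, and does not contribute to $\hat V_n$. Consequently $\hat\eta_n^2\le C\beta_n$, so Lemma A.2 applies for small $h$. Moreover,
$$\hat y_n=Y_{t_n}-\mathbb E_nI_n,\qquad \hat z_n=\frac1h\,\mathbb E_n\int_{t_n}^{t_{n+1}}Z\,ds-\frac1h\,\mathbb E_n[I_n\Delta W_n^\top].$$

Since $Y$ is càdlàg, $\hat y\to Y$ in measure. The first term of $\hat z$ is the projection of $Z$ onto adapted step processes, and it converges to $Z$ in $L^2(dt\otimes d\mathbb P)$. The second term has squared norm at most $\sum_n\mathbb E|I_n|^2\le Ce(h)$. By Vitali's theorem,
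$$f(D^h,\hat y,\hat z)\to f(D,Y,Z)\ \text{ in }L^1,\qquad U(D^h,\hat y,\hat z)\to u\ \text{ in }L^2 .$$
We also have $\mathbb E\sum_n\hat\eta_n^3\le C\sqrt{e(h)}\to0$. So (A.2) shows that $\hat u\to u$ in $L^2$. It also shows that the residuals
$$\varrho_n=Y_{t_n}-(\hat y_n+\hat F_n)=\mathbb E_nI_n-\hat F_n$$
satisfy $|\varrho_n|\le C\beta_n$ and $\mathbb E\sum_n|\varrho_n|\to0$.

*Step 2: stability.* Let $\alpha_n=2h+v_n^2+\hat v_n^2$, where $v_n$ belongs to the discrete equilibrium. All moments involved are bounded, so (A.3) yields
$$|Y^h_n-Y_{t_n}|^2+ch|u^h_n-\hat u_n|^2\le(1+C_2\alpha_n)\,\mathbb E_n|Y^h_{n+1}-Y_{t_{n+1}}|^2+C|\varrho_n| .$$
Iterating from the common terminal value gives
$$\max_n\mathbb E|Y^h_n-Y_{t_n}|^2+\mathbb E\int_0^T|u^h-\hat u|^2dt\le C\,\mathbb E\Big[e^{C_2\sum_n\alpha_n}\sum_n|\varrho_n|\Big].$$

By (B.8), the conditional sums of $\alpha_n$ and of $|\varrho_n|$ over a grid interval of length $\delta$ are at most $Ce(\delta)$. Apply (A.1) on intervals of a fixed small length. For small $h$, this bounds $e^{C_2\sum\alpha_n}$ in $L^2$ and $\sum|\varrho_n|$ in $L^4$, uniformly in $h$. The latter sum tends to zero in $L^1$, and hence in $L^2$. So the right side tends to zero. Together with $\hat u\to u$, this proves the theorem. ∎

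## C Proofs for Section 5

**Proof of Proposition 5.1.** In the behavioral model, $r$ and $\theta$ are bounded and unaffected by resampling. The risk tolerance has the form $\rho_t=\min\{1/\gamma_{\min},\,e^x/\gamma_t^\circ\}$, where $x$ is $\beta/\phi$ times an integral of $\sigma$ against $W$. This function of $x$ is bounded by $1/\gamma_{\min}$ and has Lipschitz constant $1/\gamma_{\min}$, whatever the value of $\gamma^\circ_t$.

Resampling $(t,t']$ changes each such integral by an increment of one martingale, whose quadratic variation is at most $C(t'-t)$. The Burkholder–Davis–Gundy inequality gives Assumption 3.1(ii) with $\omega(\delta)=L\sqrt\delta$. The same argument applies when $\sigma$ is frozen between trading dates. The frozen càdlàg processes converge almost everywhere, and the stochastic integrals converge in $L^2$. Hence $D^h\to D$ in measure.

In the factor model, $\Xi$ and $\Xi^{t,t'}$ agree up to time $t$. On $(t,t']$, the terms containing $\Sigma$ contribute to their difference a martingale with quadratic variation at most $C(t'-t)$. All other terms are Lipschitz in the difference. The Burkholder–Davis–Gundy and Gronwall inequalities give
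$$\mathbb E_t\sup_s|\Xi_s-\Xi_s^{t,t'}|^4\le C(t'-t)^2 .$$
This implies Assumption 3.1(ii) for $D$ and for its samples. The samples converge almost everywhere because $D$ is càdlàg. ∎

**Proof of Proposition 5.2.** Apply (B.6) at time $0$ with $m=m_*$, take expectations, and use Jensen's inequality. ∎
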